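\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Upd}{\mathsf{Update}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Eigenvalues of symmetric tridiagonal interval matrices:\\
the exponent $5/3$ and a matching conditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
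We show that all eigenvalue bounds of a symmetric tridiagonal interval matrix of size $n$ with entries in $[-1,1]$ can be approximated within $\eps$ by a randomized algorithm in time $n^{5/3}\log^{O(1)}(n/\eps)$. No assumption on the signs of eigenvectors is needed. The exponent $5/3$ cannot be lowered, already for polynomially small $\eps$, unless satisfiability of Boolean formulas of subexponential size can be decided exponentially faster than by exhaustive search. For a real tridiagonal matrix, in contrast, a nearly linear number of operations is known to suffice.
\end{abstract}

\section{Introduction}

Let $\lambda_1(A)\geq\dots\geq\lambda_n(A)$ be the eigenvalues of
\[
A=\begin{pmatrix}
a_1&b_2&&\\
b_2&a_2&\ddots&\\
&\ddots&\ddots&b_n\\
&&b_n&a_n
\end{pmatrix}.
\]
When the entries range independently over intervals $\iv a_j=[\ul a_j,\ol a_j]$ and $\iv b_j=[\ul b_j,\ol b_j]$, these matrices form a symmetric tridiagonal interval matrix $\iv A$, and $\lambda_k(A)$ ranges over an interval $[\ul\lambda_k,\ol\lambda_k]$. We ask how fast all $2n$ end-points can be found.

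For dense symmetric interval matrices, the two outermost end-points are given by an exponential formula of Hertz \cite{Her}, and they are NP-hard to compute \cite{Roh}. In the tridiagonal case, Commer\c{c}on \cite{Com} worked with Sturm sequences, and Jian \cite{Jia} obtained the ranges of $\lambda_1$ and $\lambda_n$ from four real matrices. Hlad\'{\i}k \cite{Hla} obtained all ranges in $O(n^3)$ operations, provided that the eigenvectors are sign invariant; the complexity of the general case is among the questions listed in \cite{HlaS}. Sturm sequences combined with bisection give the baseline of $O(n^2\log(1/\eps))$ arithmetic operations for accuracy $\eps$ (see Section~\ref{sPre}). For a \emph{real} tridiagonal matrix, however, $n\log^{O(1)}(n/\eps)$ operations suffice \cite{BP,Sob}. Determinant ranges and solution hulls of nonsymmetric tridiagonal interval matrices were recently shown to be NP-hard \cite{CS}. For the present problem we know of neither a subquadratic algorithm nor a hardness result.

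We provide both, and the exponents agree. Time is measured in bit operations of a random access machine.

\begin{theorem}\label{thmUp}
Let all end-points of the entries of $\iv A$ lie in $[-1,1]$ and be given in binary, and let $0<\eps\leq\frac12$. A randomized algorithm running in time $n^{5/3}\log^{O(1)}(n/\eps)$ computes, with probability at least $1-1/n$, all $\ul\lambda_k$ and $\ol\lambda_k$ with absolute error at most $\eps$.
\end{theorem}

A \emph{formula} is a binary tree with gates $\wedge,\vee$ and with literals or constants at the leaves. Its size is the number of leaves, and its depth is not restricted. We write $A_{[i:j]}$ for the principal submatrix with indices $i,\dots,j$.

\begin{theorem}\label{thmLow}
From a formula with $v$ variables and size $2^{o(v)}$ one can construct, in time $2^{3v/5+o(v)}$, a symmetric tridiagonal interval matrix $\iv A$ of size $n\leq2^{3v/5+o(v)}$ whose entries have integer end-points of magnitude $n^{O(1)}$, with the following property. Given all upper end-points $\ol\lambda_k$ of $\iv A$ and of $\iv A_{[1:n-1]}$ with error at most $1$, satisfiability of the formula can be decided in time $2^{3v/5+o(v)}$.
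\end{theorem}

Scaling the entries into $[-1,1]$ gives the lower bound.

\begin{corollary}\label{cor}
There is a constant $c$ such that the following holds for $0<\tau\leq\frac23$. If the problem of Theorem~\ref{thmUp} with $\eps=n^{-c}$ has a (randomized) algorithm running in time $n^{5/3-\tau+o(1)}$, then satisfiability of formulas with $v$ variables and size $2^{o(v)}$ has a (randomized) algorithm running in time $2^{(1-3\tau/5)v+o(v)}$.
\end{corollary}

Abboud et al.\ \cite{AHVW} proposed hardness of formula satisfiability as a basis for lower bounds. They derived the same kind of consequence from a truly subquadratic algorithm for edit distance. We do not use the exponential time hypothesis for $k$-SAT or its strong form, whose refutation was announced in 2026; see \cite{MIT}. As far as we know, no $2^{(1-\Omega(1))v}$ algorithm is available for general formulas of subexponential size. Theorem~\ref{thmLow} itself is unconditional. It concerns the general problem, and we do not claim that its matrices are sign invariant.

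\section{Preliminaries}\label{sPre}

Lower end-points of $\iv A$ are negated upper end-points of $-\iv A$, so we deal with upper end-points only. Eigenvalues are nondecreasing in $a_j$ and depend on $b_j$ only through $b_j^2$. As in \cite{Hla}, we therefore fix $a_j=\ol a_j$ and take $\ul b_j\geq0$. By Weyl's inequality, moving the end-points of all entries by at most $t$ moves each $\ol\lambda_k$ by at most $3t$. Below we always have $\ul b_j>0$, and we put $\iv b_1=[1,1]$. Define
\[
\nu(\iv A,\lambda)\coloneqq|\{k;\ \ol\lambda_k\geq\lambda\}|.
\]
For a real matrix, this counts the eigenvalues that are at least $\lambda$. For the empty matrix it is zero. We often omit the argument $\lambda$.

We use the Pr\"ufer form of Sturm's theorem. Identify $d\in\R\cup\{\infty\}$ with $\theta\in\R/\Z$ by $d=\cot\pi\theta$. For $b>0$, the map $d\mapsto c-b^2/d$ is an orientation preserving homeomorphism of this circle. Let $f_{c,b}\colon\R\to\R$ be its lift with $f_{c,b}(-\frac12)=0$. It is increasing, commutes with integer translations, is nonincreasing in $c$, and satisfies
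\begin{equation}\label{eqFloor}
\fl{f_{c,b}(\theta)}=\fl{\theta+\tfrac12}.
\end{equation}
The \emph{angles} of a real matrix $A$ are $\psi_0=0$ and $\psi_j=f_{\lambda-a_j,b_j}(\psi_{j-1})$. The number $\cot\pi\psi_j$ is the $j$th pivot of $\lambda I-A$. The last pivot increases in $\lambda$ between its poles and vanishes exactly at the $n$ simple eigenvalues \cite{Par}. Also, $\psi_n\to0$ as $\lambda\to\infty$. Hence $\psi_n$ is continuous and strictly decreasing in $\lambda$, its range is $(0,n)$, and it equals $k-\frac12$ at $\lambda_k(A)$.

Now put $F_j\coloneqq\max_{b\in\iv b_j}f_{\lambda-a_j,b}$. The maximum is attained at $\ol b_j$ if $d>0$, at $\ul b_j$ if $d<0$, and at every $b$ if $d\in\{0,\infty\}$. So $F_j$ is again an increasing homeomorphism commuting with integer translations. A \emph{trajectory} is a sequence $\theta_0,\dots,\theta_n$ with $\theta_j=F_j(\theta_{j-1})$. Its \emph{vertex matrix} is given by
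\begin{equation}\label{eqRule}
b_j\coloneqq\begin{cases}\ol b_j&\text{if }\fl{\theta_j}=\fl{\theta_{j-1}},\\ \ul b_j&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{eqFloor}, this choice satisfies $\theta_j=f_{\lambda-a_j,b_j}(\theta_{j-1})$.

The next statement is a form of the Sturm approach of \cite{Com}, and we claim no novelty for it.

\begin{proposition}\label{propSturm}
Let $\theta$ be the trajectory with $\theta_0=0$, and let $A^0$ be its vertex matrix. Then $\ol\lambda_k$ is the unique $\lambda$ with $\theta_n=k-\frac12$, and
$\nu(\iv A)=\fl{\theta_n+\frac12}=\nu(A^0)$.
\end{proposition}

\begin{proof}
By induction, the angles of every $A\in\iv A$ satisfy $\psi_j\leq\theta_j$, with equality for $A^0$. Thus $\theta_n$ is the maximum of the functions $\psi_n$ of finitely many vertex matrices, so it is continuous and strictly decreasing in $\lambda$. Moreover, some $A\in\iv A$ has $\lambda_k(A)\geq\lambda$ if and only if $\theta_n\geq k-\frac12$.
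\end{proof}

One evaluation of $\nu(\iv A,\lambda)$ thus takes $O(n)$ arithmetic operations, and bisection gives the quadratic baseline.

\section{Upper bound}\label{sUp}

We will evaluate $\nu(\iv A,\lambda)$ at $n$ points at once. The matrix is cut into blocks of $m$ rows. After about $m^3$ steps of preprocessing, a block can be crossed in polylogarithmic time per point, by point location in the manner of computational geometry. The symbol $\Ot$ hides factors $\log^{O(1)}(n/\eps)$.

It is enough to achieve error $O(\eps)$ for $\eps$ a power of two. Append uncoupled diagonal entries $-4$ so that $n=m^3$ with $m\geq2$ a power of two. Round the data to multiples of $\eps$, and raise zero off-diagonal end-points to $\eps$. Now $0<\ul b_j\leq\ol b_j\leq1$, and all eigenvalues lie in $[-6,6]$. A \emph{dyadic set} has the form $\{t2^h+1,\dots,(t+1)2^h\}$, and a \emph{block} is a dyadic set of size $m$.

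\paragraph{Reference trajectories}
For $i=0,\dots,n$, let $\theta^i$ be the trajectory with $\theta^i_i=0$, let $A^i$ be its vertex matrix, and put $\kappa_{ij}\coloneqq\fl{\theta^i_j}$. All these objects depend on $\lambda$. Each $\kappa_{ij}$ is monotone in $\lambda$, and by \eqref{eqFloor} it lies between $0$ and $j-i$. So it has at most $|i-j|$ jumps. The maps $F_j$ preserve order and commute with integer translations, whence
\begin{equation}\label{eqDiff}
\fl{\theta^i_s-\theta^j_s}=\kappa_{ij}\quad\text{for every }s.
\end{equation}
Let $A^{i,s}$ be the matrix that takes $b_j$ from $A^0$ for $j\leq s$ and from $A^i$ for $j>s$. In particular, $A^{i,1}=A^i$. For fixed $i$ and $s$, it assumes $O(n^2)$ values as $\lambda$ runs over $\R$. Call a number \emph{critical} if it is an eigenvalue of a contiguous principal submatrix of one of these values, for some $i$ and $s$. There are $O(n^7)$ critical numbers.

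Let $\delta$ be a power of two that is a sufficiently small constant multiple of $\eps/n^8$. Choose $\xi$ uniformly among the multiples of $\delta$ in $[0,\eps)$, and define the grid $\Lambda\coloneqq(\xi+\eps\Z)\cap[-7,7]$. A critical number is closer than $\delta$ to $\Lambda$ for at most two choices of $\xi$. So, with probability at least $1-1/(2n)$, all critical numbers are at distance at least $\delta$ from $\Lambda$. We assume this from now on. It is the only use of randomness, and the algorithm is stopped if it exceeds its time bound.

\begin{proposition}\label{propCount}
For $\lambda\in\Lambda$ we have
\begin{align}
\kappa_{ij}&=\nu\big(A^i_{[i+1:j-1]}\big),\quad \kappa_{ji}=-1-\kappa_{ij} &&(i<j),\label{eqK1}\\
\kappa_{0i}&=\nu\big(A^{i,s}_{[1:i-1]}\big) &&(1\leq s\leq i).\label{eqK2}
\end{align}
\end{proposition}

\begin{proof}
The angles of $A^i_{[i+1:j-1]}$ are $\theta^i_i,\dots,\theta^i_{j-1}$, so the first formula follows from \eqref{eqFloor}. As $\lambda$ is not an eigenvalue of this submatrix, $\theta^i_j\notin\Z$. Hence \eqref{eqDiff} gives $\kappa_{ji}=\fl{-\theta^i_j}=-1-\kappa_{ij}$.

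The angles $\psi$ of $A^{i,s}$ satisfy $\psi_s=\theta^0_s$, and after index $s$ they evolve by the same maps as $\theta^i$. Thus $\fl{\psi_i}=\fl{\psi_i-\theta^i_i}=\fl{\theta^0_s-\theta^i_s}=\kappa_{0i}$, and \eqref{eqFloor} gives \eqref{eqK2}.
\end{proof}

\paragraph{Merging}
The \emph{summary} of a real tridiagonal matrix $C$ at $\lambda$ consists of $\nu=\nu(C)$ and the top left, top right and bottom right entries $g_{11},g_{12},g_{22}$ of $(\lambda I-C)^{-1}$. Summaries are merged by the usual divide-and-conquer formulas.

\begin{proposition}\label{propMerge}
Let $C$ consist of diagonal blocks $C'$ and $C''$ joined by an off-diagonal entry $b\in(0,1]$. Suppose that $\lambda$ is at distance at least $\delta$ from the spectra of all three matrices, and put $\Delta\coloneqq1-b^2g'_{22}g''_{11}$. Then $|\Delta|\geq\delta/2$ and
\[
g_{11}=g'_{11}+\frac{(bg'_{12})^2g''_{11}}{\Delta},\qquad
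g_{12}=\frac{bg'_{12}g''_{12}}{\Delta},\qquad
g_{22}=g''_{22}+\frac{(bg''_{12})^2g'_{22}}{\Delta}.
\]
Further, $\nu=\nu'+\nu''$ if $\Delta>0$, and $\nu=\nu'+\nu''+\sgn g'_{22}$ if $\Delta<0$.
\end{proposition}

\begin{proof}
The Schur complement of $\lambda I-C'$ in $\lambda I-C$ is $\lambda I-C''-b^2g'_{22}e_1e_1^T$. Its determinant is $\Delta\det(\lambda I-C'')$, so $\Delta\neq0$. The rank-one term changes the number of negative eigenvalues by $0$ or by $\sgn g'_{22}$, and the sign of $\Delta$ tells which. Block inversion and the Sherman--Morrison formula give the three entries. They also show that the entry of $(\lambda I-C)^{-1}$ in the position of $b$ is $x=bg'_{22}g''_{11}/\Delta$. Therefore $|1/\Delta|=|1+bx|\leq1+1/\delta\leq2/\delta$.
\end{proof}

All entries $g$ have modulus at most $1/\delta$, and $\Delta<0$ implies $|g'_{22}|>\delta$. Consequently, if the input errors are below a suitable fixed power of $\delta$, a merge finds $\nu$ exactly and multiplies the errors by at most $\delta^{-O(1)}$.

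Every summary below is obtained by merges and interpolations nested to depth $O(\log n)$. An interpolation also multiplies errors by at most $\delta^{-O(1)}$, and it adds a truncation error $\delta^{-O(1)}4^{-P}$, where $P$ is its degree. We take for $P$ a large constant multiple of $\log n\log(1/\delta)$ and compute with $O(P)$ bits. Then all errors stay below the required power of $\delta$, all integers are computed exactly, and an arithmetic operation costs $\Ot(1)$.

\begin{proposition}\label{propTab}
For a block $B$, all jumps on $\Lambda$ of all functions $\kappa_{ij}$, $i,j\in B$, can be listed in time $\Ot(m^3)$. In the same time one can build tables that give the summary of $A^i_{[p:q]}$ at $\lambda$ in time $\Ot(1)$, for any $i,p,q\in B$ with $p\leq q$ and any $\lambda\in\Lambda$.
\end{proposition}

\begin{proof}
Let $i\in B$ and let $D\subseteq B$ be dyadic. The table $T(i,D)$ divides $\Lambda$ into \emph{runs} of consecutive points on which all $\kappa_{ij}$, $j\in D$, are constant. Then $C\coloneqq A^i_D$ is constant on a run, and we require $\nu(C)$ to be constant as well. For each run, the table stores $\nu(C)$ and approximations of $g_{11},g_{12},g_{22}$ for this fixed matrix $C$, valid on the whole convex hull of the run.

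Assume first that the functions $\kappa_{ij}$, $j\in D$, are known. If $D=\{j\}$, cut $\Lambda$ at the jumps of $\kappa_{ij}$ and at $a_j$; all three entries equal $1/(\lambda-a_j)$. Otherwise, let $D',D''$ be the halves of $D$ and overlay their partitions. On each resulting run, $\nu(C)$ is monotone and can be evaluated by one merge. Locate its jumps by binary search and cut there.

We bound the number of new cuts. The jumps of $\kappa_{ij}$, $j\in D=\{p,\dots,q\}$, divide $\Lambda$ into at most $m|D|$ stretches. On one stretch, let $\psi_{p-1}=0,\psi_p,\dots,\psi_q$ be the angles of $C$. Both $\psi_p$ and $\theta^i_p-\kappa_{ip}$ lie in $[0,1)$, and afterwards they evolve by the same maps. So $|\psi_q-\theta^i_q+\kappa_{ip}|<1$, which gives
\[
\nu(C)-(\kappa_{iq}-\kappa_{ip})\in\{-1,0,1,2\}.
\]
Thus a stretch receives at most three new cuts. The number of runs satisfies $\rho(D)\leq\rho(D')+\rho(D'')+3m|D|$, and hence $\rho(D)=O(m|D|\log m)$.

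Let $[l,r]$ be the hull of a run. If $l=r$, we store the values. Otherwise, note that for $C$ and for each of its halves the counts at $l$ and $r$ agree. By the choice of $\Lambda$, none of the three matrices has an eigenvalue in $(l-\delta,r+\delta)$. So the summary of $C$ at any point of $[l,r]$ is obtained by one merge from $T(i,D')$ and $T(i,D'')$. Split $[l,r]$ into $O(\log(1/\delta))$ intervals $J$, each of length at most a quarter of its distance from $\{l-\delta,r+\delta\}$. On the complex disc of radius $2|J|$ about the midpoint of $J$, the three entries are analytic and bounded by $2/\delta$. Their Taylor polynomials of degree $P$ thus have error at most $4^{-P}/\delta$ on $J$. We store the interpolants at $P+1$ Chebyshev nodes of $J$. The Lebesgue constant is $O(\log P)$, so the errors behave as stated above. Altogether, $T(i,D)$ is built from $T(i,D')$ and $T(i,D'')$ in time $\Ot(m|D|)$.

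It remains to find the functions $\kappa_{ij}$. Fix $i$ and let $j>i$ increase through $B$. The set $\{i+1,\dots,j-1\}$ is a union of $O(\log m)$ dyadic sets whose tables already exist. By \eqref{eqK1}, one value of $\kappa_{ij}$ costs $\Ot(1)$, so binary search finds all its jumps in time $\Ot(m)$. Then build the tables of the dyadic subsets of $\{i+1,\dots,j\}$ that end at $j$. When this is done for all $i$, formula \eqref{eqK1} gives the functions with $j<i$, and we build the remaining tables. The cost for each $i$ is $\Ot(m^2)+\sum_D\Ot(m|D|)=\Ot(m^2)$. A summary of $A^i_{[p:q]}$ takes $O(\log m)$ lookups and merges.
\end{proof}

\paragraph{Crossing a block}
Let $s$ be the first index of a block $B$. For $i\in B\cup\{0\}$, put $t_i\coloneqq\theta^i_s-\kappa_{is}\in[0,1)$. By \eqref{eqDiff},
\begin{equation}\label{eqOrder}
\kappa_{ij}=\kappa_{is}-\kappa_{js}+\fl{t_i-t_j}.
\end{equation}
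So three of the integers $\kappa$ decide whether $t_i\geq t_j$, however close these two numbers are.

\begin{proposition}\label{propPred}
Let $i\in B$ have the largest $t_i$ subject to $t_i\leq t_0$. Then $A^0_B=A^i_B$.
\end{proposition}

\begin{proof}
Such an $i$ exists because $t_s=0$. For $j\in B$, the conditions $t_j\leq t_0$ and $t_j\leq t_i$ are equivalent. By \eqref{eqOrder}, the difference $\kappa_{0j}-\kappa_{ij}$ does not depend on $j\in B$. Rule \eqref{eqRule} therefore selects the same entries for both trajectories.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUp}]
Preprocess all blocks by Proposition~\ref{propTab}. Given at most $n$ test points in $\Lambda$, sort them and process the blocks from left to right. For each test point we keep the entries of $A^0$ that join processed blocks. We also keep the summary of $A^0_D$ for every dyadic union $D$ of processed blocks. If $D$ is larger than a block, this summary is merged from those of its halves, so the nesting depth stays $O(\log n)$.

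Consider the next block $B$, with first index $s$, and one test point. The summary of $A^0_{[1:s-1]}$, and with it $\kappa_{0s}$, takes $O(\log n)$ merges. The value $\kappa_{0,s-1}$ is saved from the previous block, so \eqref{eqRule} gives the entry $b_s$ of $A^0$. (For $s=1$ there is nothing to compute, and $\kappa_{01}=0$.) By \eqref{eqK2} and Proposition~\ref{propTab}, any $\kappa_{0i}$, $i\in B$, now costs $\Ot(1)$. By \eqref{eqOrder}, so does a comparison of $t_0$ with $t_i$. If $B$ is stored in a balanced search tree ordered by $t_i$, we find the index of Proposition~\ref{propPred}, and hence the summary of $A^0_B$, in time $\Ot(1)$.

We maintain this tree while passing through the test points in increasing order. Between two consecutive points, delete $i$ and $j$ whenever $\kappa_{ij}$ has jumped, and then reinsert all deleted indices. By \eqref{eqOrder}, the other indices keep their relative order. There are $O(m^3)$ jumps in total, so the block costs $\Ot(m^3+n)=\Ot(n)$.

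After all $n^{2/3}$ blocks, we know $\nu(\iv A)=\nu(A^0)$ at every test point. Bisection on $\Lambda$, run for all $k$ simultaneously, needs $O(\log(1/\eps))$ such rounds. The total time is $\Ot(n^{5/3})$. Algorithm~\ref{alg} summarizes the method, and we run it for $\iv A$ and for $-\iv A$.
\end{proof}

\begin{algorithm}[t]
\caption{Approximation of all upper end-points.\label{alg}}
\begin{algorithmic}[1]
\STATE choose the grid $\Lambda$ and build the tables of all blocks
\STATE bracket each $\ol\lambda_k$ by the extreme points of $\Lambda$
\WHILE{some bracket is longer than $\eps$}
\STATE take a middle grid point of each such bracket as a test point
\FOR{each block $B$ from left to right, and each test point in increasing order}
\STATE find $i\in B$ with $A^0_B=A^i_B$ and record the summary of this matrix
\ENDFOR
\STATE halve the brackets according to $\nu(A^0)$ at the test points
\ENDWHILE
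\RETURN the brackets
\end{algorithmic}
\end{algorithm}

\section{Sturm sequences that compute}\label{sMach}

For the lower bound, we turn the trajectory into a small machine. The matrix is its program, and $\lambda$ is its input. In this section $N$ is a large integer, $w=2Z+1\geq3$ is an odd integer with $w=N^{o(1)}$, and
\[
u\coloneqq\frac1{3wN},\qquad H\coloneqq30wN=\frac{10}{u},\qquad\sigma\coloneqq\frac1{16w}.
\]

A \emph{site} is a triple $(\mu,a,\iv b)$ with $\mu\in\{0,1\}$. It acts on the circle by $d\mapsto\mu\lambda-a-b^2/d$, where $b=\ol b$ for $d>0$ and $b=\ul b$ otherwise. A \emph{chain} is a sequence of sites, acting by composition. An \emph{$\eta$-perturbation} of a chain changes each $a$ by at most $\eta$. Distances are measured in $\theta\in\R/\Z$. Chains will be converted into matrices in Section~\ref{sLow}.

The site $(0,0,[1,1])$ acts as $W\colon d\mapsto-1/d$, that is, $\theta\mapsto\theta+\frac12$. Following it by one more site, we obtain each of the maps
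\[
T_c\colon d\mapsto d+c,\qquad U_0\colon d\mapsto d+\lambda,\qquad V\colon d\mapsto\min\{d,\sigma^2d\}.
\]
The last one uses $\iv b=[\sigma,1]$, which is the only nondegenerate interval in the construction. For $|t|\leq\frac12$, the standard factorization of a rotation into three shears reads
\[
T_cWT_{c'}WT_c\colon\theta\mapsto\theta+t,\qquad c=-\tan(\pi t/2),\quad c'=-\sin\pi t.
\]
So every fixed rotation of the circle takes $O(1)$ sites.

\begin{proposition}\label{propSweep}
For every arc $(x,x+\ell)$ with $u\leq\ell\leq2wu$, there is a chain of $O(1)$ sites, called a \emph{sweep}, whose action does not depend on $\lambda$. It fixes the points outside the arc, moves the points of the arc towards $x+\ell$ within the arc, and maps $[x+u/5,x+\ell]$ into $[x+\ell-u/12,x+\ell]$.
\end{proposition}

\begin{proof}
After conjugation by a rotation, $x=0$. The arc is then the half-line $d>c\coloneqq\cot\pi\ell>0$, and we take $T_cVT_{-c}$. Suppose it maps $\theta\in(0,\ell)$ to $\theta'$. On the arc, the derivative of $\cot\pi\theta$ has modulus at least $1/(\pi\ell^2)$. Hence
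\[
\frac{\ell-\theta'}{\pi\ell^2}\leq\cot\pi\theta'-c=\sigma^2(\cot\pi\theta-c)\leq\frac{\sigma^2}{\pi\theta}.
\]
For $\theta\geq u/5$ we get $\ell-\theta'\leq20\sigma^2w^2u<u/12$.
\end{proof}

Next we need an accurate rotation whose angle is controlled by $\lambda$. We cancel the errors by Thue--Morse doubling, in the spirit of concatenated dynamical decoupling \cite{KL}.

\begin{proposition}\label{propRot}
There is a chain $Q$ of $N^{o(1)}$ sites with the following property. For each $\omega\in[0,1)$, one can find in time $\log^{O(1)}N$ a number $\lambda(\omega)\in[-\frac12,0]$ at which $Q$ is uniformly within $5N^{-4}$ of the rotation $\theta\mapsto\theta+\omega$.
\end{proposition}

\begin{proof}
Put $L\coloneqq\lceil\sqrt{8\log_2N}\,\rceil$, $U_{j+1}\coloneqq U_jWU_jW^{-1}$, and $Q\coloneqq U_L^8$. Since $W^{-1}=W$ on the circle, $Q$ has $O(2^L)=N^{o(1)}$ sites.

Represent $d=X/Y$ by $\zeta=X+\mathrm iY$, so that $\arg\zeta\equiv\pi\theta$ modulo $\pi$. Then $W$ is multiplication by $\mathrm i$, and $U_j\zeta=\alpha_j\zeta+\beta_j\bar\zeta$ with $|\alpha_j|^2-|\beta_j|^2=1$. Direct computation gives
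\[
\alpha_0=1-\tfrac{\mathrm i\lambda}2,\quad\beta_0=\tfrac{\mathrm i\lambda}2,\qquad
\alpha_{j+1}=\alpha_j^2-|\beta_j|^2,\quad\beta_{j+1}=(\bar\alpha_j-\alpha_j)\beta_j.
\]
With $\alpha_j=x_j+\mathrm iy_j$, this becomes
\[
x_{j+1}=1-2y_j^2,\qquad y_{j+1}=2x_jy_j,\qquad|\beta_{j+1}|=2|y_j||\beta_j|.
\]
Let $-2^{-L}\leq\lambda\leq0$. By induction, $0<x_j\leq1$ and $0\leq y_j\leq2^{j-L-1}$ for $j\leq L$. Therefore
\[
|\beta_L|\leq\prod_{j<L}2^{j-L}\leq2^{-L^2/2}\leq N^{-4}.
\]
As $|\alpha_L|\geq1$, the arguments of $U_L\zeta$ and $\alpha_L\zeta$ differ by at most $\frac\pi2|\beta_L|$. So $Q$ is within $4N^{-4}$ of the rotation by $\phi(\lambda)\coloneqq\frac8\pi\arg\alpha_L$.

We have $\phi(0)=0$. At $\lambda=-2^{-L}$,
\[
y_L=\frac12\prod_{j<L}x_j\geq\frac12\Big(1-2\sum_{j\leq L-2}y_j^2\Big)\geq\frac{23}{48}>\tan\frac\pi8,
\]
and so $\phi>1$ there. The recurrence shows that $\phi$ has Lipschitz constant $2^{O(L)}$ and can be evaluated to $O(\log N)$ bits in polylogarithmic time. Bisection finds $\lambda(\omega)\in[-2^{-L},0]$ with $|\phi(\lambda(\omega))-\omega|\leq N^{-4}$.
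\end{proof}

\begin{proposition}\label{propPert}
There is an absolute integer constant $c_0\geq4$ such that, for $\eta\coloneqq N^{-c_0}$ and every $\lambda=\lambda(\omega)$, an $\eta$-perturbation changes the action of a fixed rotation, of a sweep, or of $Q$ by at most $N^{-4}$ at every point.
\end{proposition}

\begin{proof}
Changing one $a$ by at most $\eta$ moves the output of that site by at most $\eta$. Replace the sites one at a time, from first to last. Each chain has $N^{o(1)}$ sites, so it suffices to show that its unperturbed terminal segments have Lipschitz constant $N^{O(1)}$. Rotations and sweeps consist of $O(1)$ sites with $|a|\leq N^2$ and $N^{-1}\leq b\leq1$, so the claim holds for them. A segment of $Q$ is a product of orthogonal matrices and at most $8\cdot2^L$ shears of norm at most $1+2^{-L}$. It has determinant one and norm at most $e^8$, and hence Lipschitz constant at most $e^{16}$.
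\end{proof}

\paragraph{The machine}
The input is a triple $q=(q_0,q_1,q_2)\in\{0,\dots,N-1\}^3$. A configuration consists of an \emph{address} $\gamma\in\Z/N\Z$ and a \emph{state} $z\in\{-Z,\dots,Z\}$. There are two kinds of instructions:
\begin{itemize}
\item $\Add_r$, for $r=0,1,2$, replaces $\gamma$ by $\gamma+q_r$;
\item $\Upd$ replaces $z$ by $h_\gamma(z)$, where for each address $\gamma$ the instruction specifies a nondecreasing map $h_\gamma$ of the set of states into itself.
\end{itemize}
We encode configurations and inputs by
\[
\langle\gamma,z\rangle\coloneqq\frac\gamma N+zu\in\R/\Z,\qquad
\lambda^q\coloneqq\lambda(\omega_q),\quad\omega_q\coloneqq\frac1N\Big(q_0+\frac{q_1}H+\frac{q_2}{H^2}\Big).
\]

\begin{proposition}\label{propMach}
Each instruction is realized by a chain independent of $q$, in the following sense. At $\lambda=\lambda^q$, every $\eta$-perturbation of the chain maps each point within $u/8$ of the code of a configuration to a point within $u/8$ of the code of the next configuration. The chain has at most $N^{2+o(1)}$ sites for $\Add_2$, and at most $N^{1+o(1)}$ sites for the other instructions.
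\end{proposition}

\begin{proof}
We begin with $\Upd$, for which we even allow an initial error $u/4$. First rotate by $-wu$. Then, for each $\gamma$ and for $y=Z,Z-1,\dots,-Z$ in this order, sweep the arc
\[
\text{from}\quad\langle\gamma,y\rangle-(w+\tfrac12)u\quad\text{to}\quad\langle\gamma,h_\gamma(y)\rangle.
\]
Its length lies between $\frac32u$ and $2wu$. The arcs for $\gamma$ lie in the cell $\gamma/N+[-(Z+w+1)u,(Z+1)u]$. A cell has length $(2w+1)u<1/N$, so the cells are disjoint. By Proposition~\ref{propPert}, the perturbation adds a displacement of at most $N^{-4}$ after each of the $wN+1$ steps, and these displacements sum to $o(u)$.

Follow a point that starts within $u/4$ of $\langle\gamma,z\rangle$. After the rotation it lies in the cell of $\gamma$ and stays there, so sweeps of other cells fix it. It lies before the arcs with $y>z$, so their sweeps fix it too. It then lies between $u/5$ and $4u/5$ after the beginning of the arc with $y=z$, and this sweep brings it within $u/12$ of the target $\langle\gamma,h_\gamma(z)\rangle$. The arcs with $y<z$ end at or before the target, because $h_\gamma$ is nondecreasing. Their sweeps thus cannot increase the distance from the target. The final error is at most $u/12+o(u)\leq u/8$.

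For $\Add_r$, take $H^r$ copies of $Q$, followed by the $\Upd$ in which every $h_\gamma$ is the identity. Since $N$ divides $H$,
\[
H^r\omega_q\equiv\frac{q_r}N+e_r\pmod1,\qquad0\leq e_r<\frac1H=\frac u{10}.
\]
Each perturbed copy of $Q$ is within $6N^{-4}$ of the rotation by $\omega_q$. Rotations are isometries, so these errors merely add up. Before the final $\Upd$, the distance from $\langle\gamma+q_r,z\rangle$ is at most $u/8+u/10+6H^2N^{-4}<u/4$. The $\Upd$ reduces it to at most $u/8$.
\end{proof}

\section{Lower bound}\label{sLow}

We now prove Theorem~\ref{thmLow}. Let $\varphi$ be a formula with $v$ variables and size $2^{o(v)}$, where $v$ is large. Three fifths of the variables will be encoded in $\lambda$, and the program will run through all values of the others.

Take the shortest initial sequence of primes $p_1,\dots,p_t$ with $\sum_i\fl{\log_2p_i}\geq v/5$, and let $N$ be their product. Then $t=O(v/\log v)$ and $p_t=v^{O(1)}$, so $2^{v/5}\leq N\leq2^{v/5+o(v)}$. For each of these primes $p$, identify the lowest $\fl{\log_2p}$ bits of each of the residues
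\begin{equation}\label{eqRes}
q_2\bmod p,\qquad(q_2+q_0)\bmod p,\qquad(q_2+q_1)\bmod p
\end{equation}
with distinct variables of $\varphi$. Every input $q$ then assigns values to a fixed set of at least $3v/5$ variables. By the Chinese remainder theorem, every assignment to this set arises from some $q$.

Let $\Phi$ be a balanced disjunction of the at most $N^2$ formulas obtained from $\varphi$ by substituting constants for the other variables. Then $\varphi$ is satisfiable if and only if $\Phi(q)$ is true for some $q$. The formula $\Phi$ has size at most $N^{2+o(1)}$ and depth $N^{o(1)}$. Let $Z$ be its depth plus one.

The evaluation of formulas by order preserving maps goes back to Barrington et al.\ \cite{BLMS}. Here we must also read about $3\log_2N$ input bits repeatedly through an address of only $\log_2N$ bits, while seldom using the expensive instruction $\Add_2$. This is the purpose of \eqref{eqRes}.

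\begin{proposition}\label{propProg}
There is a program, independent of $q$, that leads from the configuration $(0,0)$ to $(0,Z)$ if $\Phi(q)$ is true, and to $(0,-Z)$ otherwise. It has at most $N^{2+o(1)}$ instructions, of which at most $N$ are $\Add_2$.
\end{proposition}

\begin{proof}
Start with one $\Add_2$. From then on, the address is $q_2+n_0q_0+n_1q_1$, where $n_r$ counts the instructions $\Add_r$ so far. Given a prime $p$ dividing $N$, fewer than $2p$ further instructions make $(n_0,n_1)$ congruent modulo $p$ to any prescribed one of $(0,0)$, $(1,0)$, $(0,1)$. Then $\gamma\bmod p$ is the corresponding residue in \eqref{eqRes}. Hence, at the cost of $N^{o(1)}$ instructions, an $\Upd$ can depend on any chosen variable.

For $1\leq y\leq Z$ and a subformula $\Psi$ of depth less than $y$, we define a program $\Pi_y(\Psi)$. It fixes every state with $|z|\geq y$, and it sends the state $0$ to $y$ if $\Psi$ is true and to $-y$ otherwise. States not mentioned in an update below stay fixed, and all these updates are nondecreasing.
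\begin{itemize}
\item If $\Psi$ is a leaf, send all states with $|z|<y$ to $y$ or to $-y$ according to its value.
\item If $\Psi=\Psi'\wedge\Psi''$, run $\Pi_{y-1}(\Psi')$, send $0,\dots,y-1$ to $0$, run $\Pi_{y-1}(\Psi'')$, and send $\pm(y-1)$ to $\pm y$.
\item If $\Psi=\Psi'\vee\Psi''$, do the same, but in the second step send $-(y-1),\dots,0$ to $0$.
\end{itemize}
If $\Psi'$ already determines the value of the gate, the resulting state survives the second and third steps. Otherwise the state is reset to $0$, and $\Psi''$ decides. So the programs are correct by induction.

Run $\Pi_Z(\Phi)$. Finally, append fewer than $N$ copies of each $\Add_r$, so that the total number of each is divisible by $N$. This returns the address to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLow}]
Translate this program into a chain by Proposition~\ref{propMach}, and append one site $W$. We get sites $(\mu_j,a_j,\iv b_j)$, $j=1,\dots,n$, with $N\leq n\leq N^{3+o(1)}$. Put $m_j=1$ if $\mu_j=1$ and $m_j=\eta$ otherwise. Let $\iv A'$ have diagonal entries $a_j/m_j$ and off-diagonal entries $\iv b_j/\sqrt{m_{j-1}m_j}$.

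Consider the trajectory of $\iv A'$ that starts at $0$. Multiplying its $j$th pivot by $m_j$ turns its recurrence into
\begin{equation}\label{eqPencil}
d_0=\infty,\qquad d_j=m_j\lambda-a_j-b_j^2/d_{j-1},
\end{equation}
with the same rule for choosing $b_j$. Multiplication by a positive number lifts to an increasing homeomorphism of $\R$ that fixes $\frac12\Z$ pointwise. So we may use the angles $\theta_j$ of \eqref{eqPencil} in Proposition~\ref{propSturm}.

Fix $q$ and let $|\lambda-\lambda^q|\leq\eta$. Then $|m_j\lambda-\mu_j\lambda^q|\leq\eta$ for all $j$, so \eqref{eqPencil} is an $\eta$-perturbation of our chain at $\lambda^q$. It starts at $\theta_0=0=\langle0,0\rangle$. By Propositions~\ref{propMach} and~\ref{propProg}, there is an integer $M_q$ with
\[
|\theta_{n-1}-(M_q\pm Zu)|\leq u/8,\qquad|\theta_n-\theta_{n-1}-\tfrac12|\leq\eta,
\]
where the sign is plus exactly when $\Phi(q)$ is true. By continuity, $M_q$ is the same for all these $\lambda$. Since $u\leq Zu<1/(6N)$ and $\eta=o(u)$, Proposition~\ref{propSturm} yields
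\[
\nu(\iv A'_{[1:n-1]},\lambda)=M_q,\qquad
\nu(\iv A',\lambda)=\begin{cases}M_q+1&\text{if $\Phi(q)$ is true},\\M_q&\text{otherwise.}\end{cases}
\]
In particular, neither matrix has an upper end-point at distance less than $\eta$ from $\lambda^q$.

To obtain $\iv A$, multiply $\iv A'$ by $10/\eta$ and replace each end-point of an entry by an integer within distance $1$, keeping degenerate intervals degenerate. These integers have magnitude $N^{O(1)}\leq n^{O(1)}$. Each is computed from elementary functions of rational numbers to $O(\log N)$ bits, so the construction takes time $N^{3+o(1)}$.

Rounding moves every $\ol\lambda_k$ by at most $3$. An approximation with error at most $1$ therefore lies on the same side of $10\lambda^q/\eta$ as the corresponding end-point before rounding. We sort the approximations, compute all $N^3$ numbers $\lambda^q$, and find both counts for each $q$ by binary search. The formula $\varphi$ is satisfiable if and only if the two counts differ for some $q$. This takes time $N^{3+o(1)}=2^{3v/5+o(v)}$.
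\end{proof}

\section{Example}

\begin{example}
Both theorems rest on the fact that the selected vertex matrix depends on the trajectory. It need not be the one suggested by the midpoint matrix. Let
\[
\iv A=\begin{pmatrix}
5&[1,2]&0&0\\
[1,2]&3&[1,2]&0\\
0&[1,2]&1&[1,6]\\
0&0&[1,6]&0
\end{pmatrix}.
\]
At $\lambda=6$, rule \eqref{eqRule} selects $(b_2,b_3,b_4)=(2,1,6)$, and the pivots are $1,-1,6,0$. Thus $\theta_4=\frac32$ and $\ol\lambda_2=6$.

In the midpoint matrix, both eigenvalues of the trailing $2\times2$ block are less than $5$. By interlacing, the second eigenvalue is at most $5$. It is not equal to $5$, since the eigenvector would then have $x_2=0$, making $5$ an eigenvalue of that block. So the only sign change of the second eigenvector is between $x_1$ and $x_2$. The sign rule of \cite{Hla}, which guarantees just an inner estimate without sign invariance, selects $(1,2,6)$. This matrix has a single negative pivot at $\lambda=5.4$, so its second eigenvalue is below $5.4$.
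\end{example}

\section{Conclusion}

All eigenvalue ranges of a symmetric tridiagonal interval matrix with bounded entries can be approximated to polynomially small error in randomized time $n^{5/3+o(1)}$. A smaller exponent would give an exponential speed-up for satisfiability of formulas of subexponential size. The same count appears in both proofs: about $n$ values of $\lambda$ must each pass through about $n^{2/3}$ stretches of $n^{1/3}$ rows. We leave open whether the sign invariant case of \cite{Hla} admits a smaller exponent, and whether the random shift of the grid can be avoided.

\begin{thebibliography}{99}

\bibitem{AHVW}
A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams.
Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made.
In {\em Proc. STOC}, 2016. arXiv:1511.06022.

\bibitem{BLMS}
D.~A.~M. Barrington, C.-J. Lu, P.~B. Miltersen, and S.~Skyum.
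Searching constant width mazes captures the $AC^0$ hierarchy.
In {\em Proc. STACS}, 1998.

\bibitem{BP}
D.~Bini and V.~Y. Pan.
Computing matrix eigenvalues and polynomial zeros where the output is real.
{\em SIAM J. Comput.}, 27(4):1099--1115, 1998.

\bibitem{CS}
M.~J. Colbrook and G.~Stepaniants.
Numerical linear algebra, explained: twenty problem resolutions.
arXiv:2611.40370, 2026.

\bibitem{Com}
J.~C. Commer\c{c}on.
Eigenvalues of tridiagonal symmetric interval matrices.
{\em IEEE Trans. Autom. Control}, 39(2):377--379, 1994.

\bibitem{Her}
D.~Hertz.
The extreme eigenvalues and stability of real symmetric interval matrices.
{\em IEEE Trans. Autom. Control}, 37(4):532--535, 1992.

\bibitem{Hla}
M.~Hlad\'{\i}k.
Eigenvalues of symmetric tridiagonal interval matrices revisited.
arXiv:1704.03670, 2017.

\bibitem{HlaS}
M.~Hlad\'{\i}k.
An overview of polynomially computable characteristics of special interval matrices.
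In {\em Beyond Traditional Probabilistic Data Processing Techniques}, pages 295--310. Springer, 2020. arXiv:1711.08732.

\bibitem{Jia}
Y.~Jian.
Extremal eigenvalue intervals of symmetric tridiagonal interval matrices.
{\em Numer. Linear Algebra Appl.}, 24(2):e2083, 2017.

\bibitem{KL}
K.~Khodjasteh and D.~A. Lidar.
Fault-tolerant quantum dynamical decoupling.
{\em Phys. Rev. Lett.}, 95:180501, 2005.

\bibitem{MIT}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem{Par}
B.~N. Parlett.
{\em The Symmetric Eigenvalue Problem}.
SIAM, Philadelphia, 1998.

\bibitem{Roh}
J.~Rohn.
Checking positive definiteness or stability of symmetric interval matrices is NP-hard.
{\em Commentat. Math. Univ. Carol.}, 35(4):795--797, 1994.

\bibitem{Sob}
A.~Sobczyk.
Deterministic complexity analysis of Hermitian eigenproblems.
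arXiv:2410.21550, 2024.

\end{thebibliography}

\end{document}
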